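# A SHORT PATHWISE PROOF OF ROOT CONVERGENCE IN MONTE-CARLO GRAPH SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Monte-Carlo graph search with power-mean backups estimates the root value with expected error $O(n^{-1/2})$ after $n$ simulations, even when action selection includes a history-dependent effective-resistance bonus. The existing proof carries polynomial tail bounds through the graph, with different exponents at each depth. We give a shorter, self-contained proof. After a random number of visits with finite moments of every order, each estimation error at a node is at most one third of its exploration term. One deterministic comparison of two scores then bounds the node error from both sides, and Minkowski's inequality passes the bound to the parents. The argument recovers the original theorem and its maximal form. With no extra steps, it also covers tied optimal actions, the max backup, and a wider class of bonuses, with constants independent of the power exponent.

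## 1 INTRODUCTION

Monte-Carlo Tree Search treats each node as a bandit whose payoffs are produced by the search below it (Kocsis & Szepesvári, 2006). Polynomial exploration yields an $O(n^{-1/2})$ root error on trees (Shah et al., 2022; Dam et al., 2024) and on graphs that merge equal state–depth pairs (Tran et al., 2026). Anonymous (2026), which we call *the ER paper*, adds an effective-resistance (ER) bonus that depends on visits made through other parents. Its main result, Theorem 1, shows that the resulting algorithm, GS-Power-UCT-ER, has the same rate.

That proof uses eight lemmas and two intermediate theorems. Much of the work goes into tail probabilities for suboptimal action counts and their conversion into tail probabilities for a power mean. This suggests a question: *can action selection be analyzed on a single sample path?*

It can, because the exploration term is much larger than the noise. An action chosen $m$ times in $t$ visits receives an exploration term of order $t^{1/4}m^{-1/2}$. Its estimation error is at most $Wm^{-3/8}\le Wt^{1/8}m^{-1/2}$, where $W$ has all moments finite. Once $t$ exceeds a constant multiple of $W^8$, exploration dominates the error for every action at once.

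1. **A deterministic node bound.** One score comparison shows that suboptimal actions are rarely chosen and that any action estimated above the optimal value is often chosen. These two facts control every backup lying between the weighted average and the maximum.
2. **One induction hypothesis for all depths.** We propagate the property that an error lies below a nonincreasing sequence of order $m^{-1/2}$ in every $L^q$. No exponent schedule, dyadic decomposition, or infinite-visitation argument is needed.
3. **Weaker assumptions.** Optimal actions need not be unique, the power exponent may be infinite, and the additional bonus may be signed and of order $m^{-1/2}$.

The algorithm and the theorem being reproved belong to the ER paper. We also keep two of its elementary steps, a maximal Hoeffding bound and a comparison of pooled counts, and prove both again. The full proof is in Appendix A.

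## 2 SEARCH GRAPH AND HISTORICAL ESTIMATES

Fix a horizon $H\ge0$ and a discount $\gamma\in(0,1]$. The nodes are the finitely many state–depth pairs reachable from the root $s_0$. Nodes at depth $H$ are terminal. Every other node has between one and $K$ actions, and each action has at most $M$ successors, all at the next depth.

**Assumption 1** (Fresh bounded samples)**.** *Conditionally on the entire past, a simulator call at $(v,a)$ returns a reward–successor pair $(R,S)$ whose law depends only on $(v,a)$, with $R\in[0,R_{\max}]$. An evaluation at a terminal node $w$ lies in $[0,V_{\max}]$ and has mean $V_0(w)$ conditionally on the entire past.*

The targets are $V^*(w)=V_0(w)$ at terminal nodes and, elsewhere,

$$Q^*(v,a)=\mathbb E[R+\gamma V^*(S)\mid v,a],\qquad V^*(v)=\max_aQ^*(v,a).$$

Simulations run one at a time. Each descends from the root to depth $H$ and then updates its own path from the bottom up. Let $\widehat V_{v,t}$ be the estimate at $v$ after $t$ visits, counted over all parents. Let $T_{v,a}(t)$ be the number of those visits that chose $a$.

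A terminal node averages its evaluations. After $m$ selections, an action stores the historical average

$$\widehat Q_{v,a,m}=\frac1m\sum_{i=1}^m\big(R_i+\gamma\widehat V_{S_i,\widetilde T_i}\big).\tag{1}$$

Here $(R_i,S_i)$ is the $i$-th response at $(v,a)$, and $\widetilde T_i$ is the visit count of $S_i$ after its update in that simulation.

## 3 ALGORITHM

**Selection.** A node first tries each action once. Afterwards, with $t$ visits completed, it chooses an action maximizing the score

$$\widehat Q_{v,a,T_{v,a}(t)}+B\big(t,T_{v,a}(t)\big)+\xi_{v,a}(t),\qquad B(t,m)=\frac{C_1t^{1/4}}{\sqrt m},\tag{2}$$

where $C_1>0$ and ties follow a fixed rule. The parameter schedule in Theorem 1 of the ER paper gives exactly these exponents at every depth. The additional bonus may depend on the whole history before selection, subject to

$$|\xi_{v,a}(t)|\le C_+/\sqrt{T_{v,a}(t)}\tag{3}$$

for a fixed finite $C_+$.

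**The ER bonus.** Condition (3) includes the class $0\le\xi_{v,a}\le C_+/T_{v,a}$ treated in the ER paper. In terms of the current counts, the ER bonus itself is

$$\xi^{\rm ER}_{v,a}=\frac1{T_{v,a}}\Big(C_2+C_3\sum_{w:N_{v,a,w}>0}\frac{N_{v,a,w}}{T_w}\Big),\qquad C_2,C_3\ge0,$$

where $N_{v,a,w}$ counts transitions from $(v,a)$ to $w$ and $T_w$ counts all visits to $w$. Each ratio is at most one, so this bonus lies in that class with $C_+=C_2+C_3M$.

**Backup.** For $1\le p<\infty$, an internal node stores

$$\widehat V_{v,t}=\Big(\sum_{a:T_{v,a}(t)>0}\frac{T_{v,a}(t)}t\,\widehat Q_{v,a,T_{v,a}(t)}^{\,p}\Big)^{1/p}.\tag{4}$$

For $p=\infty$, it stores the largest estimate among the actions tried so far.

## 4 CONVERGENCE GUARANTEES

Write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$, and let the search continue indefinitely. Statements about local estimates refer to the counts that the search reaches, and an empty supremum is zero. The root reaches every count, since each simulation visits it exactly once.

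**Theorem 1** (Square-root convergence in every moment)**.** *Under Assumption 1, run the search (1)–(4) with any $p\in[1,\infty]$. For each $q\in[1,\infty)$ there is a finite $c_q$ such that, for every node $v$, every action $a$ available there, and every integer $r\ge1$,*

$$\Big\|\sup_{t\ge r}|\widehat V_{v,t}-V^*(v)|\Big\|_q\le\frac{c_q}{\sqrt r},\qquad \Big\|\sup_{m\ge r}|\widehat Q_{v,a,m}-Q^*(v,a)|\Big\|_q\le\frac{c_q}{\sqrt r}.\tag{5}$$

*The constant depends only on $q$, the model, $H$, $C_1$, and $C_+$. In particular,*

$$\mathbb E\big|\widehat V_{s_0,n}-V^*(s_0)\big|\le\frac{c_1}{\sqrt n},\qquad n\ge1.\tag{6}$$

Theorem 1 of the ER paper is (6) under three further restrictions: $p$ is finite, optimal actions are unique, and $0\le\xi_{v,a}\le C_+/T_{v,a}$. The case $p=\infty$ is the backup that its experiments select for GS-Power-UCT-ER in three of four domains.

**Corollary 1** (Maximal concentration and root recommendation)**.** *In the setting of Theorem 1, for every $\beta\ge1$, $r\ge1$, and $\varepsilon>0$,*

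$$\mathbb P\Big(\sup_{t\ge r}|\widehat V_{v,t}-V^*(v)|>\varepsilon\Big)\le c_\beta^{\beta}\,r^{-\beta/2}\varepsilon^{-\beta},$$

*and the action estimates satisfy the same bound. If $H\ge1$, the probability that a most-visited root action is suboptimal after $n$ simulations is $O(n^{-\beta})$.*

Choosing $\beta$ from the ER paper's depth schedule recovers the bounds of its Theorem 4 and Corollary 8.

## 5 RELATED WORK AND SCOPE

**Polynomial concentration.** Shah et al. (2022) introduced the recursion of polynomial tail bounds for tree search. Dam et al. (2024) developed it for power means with stochastic transitions, and Tran et al. (2026) for shared nodes. The ER paper adds history-dependent bonuses. We keep the induction from leaves to root and change its steps as follows.

| Task | ER paper, Appendix D | This proof |
|---|---|---|
| Fresh samples at adaptive times | Infinite visitation, stopped filtrations, and Hoeffding–Ville (Lemmas 1–3) | Hoeffding–Ville in global time |
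| Historical averages | Count comparison and a dyadic tail bound (Lemma 4, Theorem 6) | The same comparison and Minkowski's inequality |
| Action counts | A threshold, a union bound over counts, and a second dyadic bound (Lemmas 5–7) | One score comparison, eq. (13) |
| Node values | A power-mean reduction, exponent matching, and a single-action case (Lemma 8, Theorem 7, Remark 4) | Eq. (13) again |

**Pathwise arguments.** The closest precedent in method is the analysis of full-state merging by Tran et al. (2026). It argues pathwise from a random noise envelope and uses thresholds with finite moments of every order. It concerns a different variant and gives a bias term plus $O(n^{-\eta})$ with $\eta<\min\{1/2,1/p\}$. We use the lossy bound $Wm^{-3/8}$ only to define a threshold, and keep the sharp envelope for the error itself. This preserves the exponent $1/2$.

**Index policies and backups.** Comparing scores at a selection time is standard in bandit analysis (Auer et al., 2002). Cowan & Katehakis (2015) obtain sample-path count bounds with random additive constants. They also suggest that a bonus dominating the noise equalizes the counts of tied arms. For UCB, Kalvit & Zeevi (2021) and Khamaru & Zhang (2024) prove that nearly optimal arms receive a linear share of the samples. Our treatment of overestimation is a deterministic finite-time form of that effect. The position of the power mean between the average and the maximum was the motivation for Power-UCT (Dam et al., 2020).

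**Scope.** The ER paper's regularized and full-state results concern other algorithms and are not treated here.

## 6 CONCLUSION

The root convergence of GS-Power-UCT-ER follows from a maximal bound for fresh averages, Minkowski's inequality, and one deterministic comparison of scores. The ER bonus needs no separate analysis, because it can be counted as part of the estimation error. The power mean enters only through its position between the average and the maximum.

## AI USE STATEMENT

An AI system wrote this paper, including its proofs. The proofs have not been formally verified.

## REFERENCES

Anonymous. Effective-resistance exploration in Monte-Carlo graph search. Under double-blind review for ICLR 2027, 2026.

Peter Auer, Nicolò Cesa-Bianchi, and Paul Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

Wesley Cowan and Michael N. Katehakis. Asymptotic behavior of minimal-exploration allocation policies: Almost sure, arbitrarily slow growing regret. arXiv:1505.02865, 2015.

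Tuan Dam, Pascal Klink, Carlo D'Eramo, Jan Peters, and Joni Pajarinen. Generalized mean estimation in Monte-Carlo tree search. In *IJCAI*, pp. 2397–2404, 2020.

Tuan Dam, Odalric-Ambrym Maillard, and Emilie Kaufmann. Power mean estimation in stochastic Monte-Carlo tree search. In *UAI*, pp. 894–918, 2024.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Anand Kalvit and Assaf Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. arXiv:2106.02126, 2021.

Koulik Khamaru and Cun-Hui Zhang. Inference with the upper confidence bound algorithm. arXiv:2408.04595, 2024.

Levente Kocsis and Csaba Szepesvári. Bandit based Monte-Carlo planning. In *ECML*, pp. 282–293, 2006.

Laurent Orseau and Rémi Munos. Super-exponential regret for UCT, AlphaGo and variants. arXiv:2405.04407, 2024.

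Devavrat Shah, Qiaomin Xie, and Zhi Xu. Nonasymptotic analysis of Monte Carlo tree search. *Operations Research*, 70(6):3234–3260, 2022.

Tung Tran, Viet Bao Mai, Hoang Ta, and Tuan Dam. Graph-based stochastic Power-UCT: Monte-Carlo graph search with power mean estimation. arXiv:2609.19956, 2026.

Jean Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

---

# APPENDIX

## A POWER-MEAN GRAPH-SEARCH PROOFS

Besides the inequalities of Jensen, Markov, and Minkowski, we use two classical facts.

- **Hoeffding's lemma** (Hoeffding, 1963). If $X\in[0,L]$, then $\mathbb E\exp(\lambda(X-\mathbb EX))\le\exp(\lambda^2L^2/8)$ for every real $\lambda$.
- **Ville's inequality** (Ville, 1939). A nonnegative supermartingale started at $1$ ever reaches a level $x>0$ with probability at most $1/x$.

### A.1 ENVELOPES AND FRESH AVERAGES

Put $L=1+V_{\max}+HR_{\max}$. Each level adds at most $R_{\max}$ to a value, and means and maxima preserve intervals. Hence all targets, all estimates, and all samples $R+\gamma V^*(S)$ lie in $[0,L]$.

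**Definition 1** (Envelope)**.** An *envelope* is a random sequence $e(1)\ge e(2)\ge\dots\ge0$ such that

$$\sup_{m\ge1}\sqrt m\,\|e(m)\|_q<\infty\qquad\text{for every }q\in[1,\infty).$$

A sequence of estimates *has envelope $e$* if, almost surely, its absolute error at each reached count $m$ is at most $e(m)$.

Finite sums of envelopes are envelopes. So are $X/\sqrt m$ and $X/m$ when $X\ge0$ has all moments finite. The running mean $\bar e(m)=m^{-1}\sum_{j\le m}e(j)$ of an envelope is also an envelope. Indeed, it is nonincreasing, and if $\|e(j)\|_q\le c/\sqrt j$, Minkowski's inequality gives

$$\|\bar e(m)\|_q\le\frac1m\sum_{j\le m}\frac c{\sqrt j}\le\frac{2c}{\sqrt m}.\tag{7}$$

None of these facts requires independence.

**Lemma 1** (Fresh averages)**.** *Fix a terminal node $w$, let $X_i$ be its $i$-th evaluation, and put $\mu=V_0(w)$. Alternatively, fix a pair $(v,a)$ and put $X_i=R_i+\gamma V^*(S_i)$ and $\mu=Q^*(v,a)$. In both cases the estimates $m^{-1}\sum_{i\le m}X_i$ of $\mu$ have an envelope.*

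*Proof.* Number all simulator and evaluator calls chronologically. Let $m_j$ count those among the first $j$ that are made at the fixed node or pair, and put

$$D_j=\sum_{i\le m_j}(X_i-\mu),\qquad e(r)=\sup\{|D_j|/m_j:\ m_j\ge r\}.$$

The location of a call is known before its outcome. By Assumption 1 and Hoeffding's lemma applied conditionally, $\exp(\lambda D_j-\lambda^2L^2m_j/8)$ is a nonnegative supermartingale started at $1$. If $e(r)>\varepsilon$, it exceeds $\exp(2r\varepsilon^2/L^2)$ at some time for one of the choices $\lambda=\pm4\varepsilon/L^2$. Ville's inequality with $\varepsilon=x/\sqrt r$ gives

$$\mathbb P\big(\sqrt r\,e(r)>x\big)\le2\exp(-2x^2/L^2),\qquad x>0.$$

Thus each moment of $\sqrt r\,e(r)$ is bounded uniformly in $r$. □

### A.2 HISTORICAL ACTION VALUES

**Lemma 2** (From children to actions)**.** *If the value estimates at each successor $w$ of $(v,a)$ have an envelope $e_w$, then the estimates $\widehat Q_{v,a,m}$ have an envelope.*

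*Proof.* Let $e_0$ be the envelope that Lemma 1 gives for $(v,a)$. After the $j$-th transition from $(v,a)$ to $w$, the node $w$ has at least $j$ visits. The child estimate used in that backup therefore has error at most $e_w(j)$. Grouping the terms of (1) by successor and using $\gamma\le1$,

$$|\widehat Q_{v,a,m}-Q^*(v,a)|\le e_0(m)+\frac1m\sum_{i\le m}\big|\widehat V_{S_i,\widetilde T_i}-V^*(S_i)\big|\le e_0(m)+\sum_w\bar e_w(m).$$

The right side is an envelope by (7). □

### A.3 A DETERMINISTIC BOUND AT ONE NODE

Fix an internal node and omit it from the notation. Write $Q_a=Q^*(v,a)$ and $\Delta_a=V^*-Q_a\in[0,L]$. With $a$ ranging over the actions tried so far, Jensen's inequality gives, for every $p\in[1,\infty]$,

$$\sum_a\frac{T_a(t)}t\widehat Q_{a,T_a(t)}\le\widehat V_t\le\max_a\widehat Q_{a,T_a(t)}.\tag{8}$$

**Lemma 3** (From actions to the node)**.** *Fix a sample path. Suppose that a nonincreasing sequence $e\ge0$ and an integer $\sigma\ge1$ satisfy*

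$$|\widehat Q_{a,m}-Q_a|+C_+/\sqrt m\le e(m)\qquad\text{for every action }a\text{ and reached count }m,\tag{9}$$

$$e(m)\le\tfrac13B(u,m)\qquad\text{whenever }u\ge\sigma\text{ and }1\le m\le u.\tag{10}$$

*Then, at every reached $t\ge1$,*

$$T_a(t)\le\sigma+2C_1^2\sqrt t/\Delta_a^2\qquad\text{if }\Delta_a>0,\tag{11}$$

$$|\widehat V_t-V^*|\le17K\,\bar e(t)+\frac{KL\sigma}t+\frac{2C_1^2}{\sqrt t}\sum_{a:\Delta_a>0}\frac1{\Delta_a}.\tag{12}$$

*Proof.* Since $e$ is nonincreasing, $m\,e(m)\le t\,\bar e(t)$ for $1\le m\le t$. We use this in Steps 2 and 3.

*Step 1: Compare two scores.* Suppose $T_a(t)>\sigma$. Consider the last selection of $a$ among the first $t$ visits, and let $u<t$ be the number of visits completed before it. Then $u\ge T_a(u)=T_a(t)-1\ge\sigma\ge1$. In particular, $a$ had been tried before, so initialization was over and $a$ maximized (2).

Let $b$ be any action with $\Delta_b\le e(T_b(t))$, so that also $\Delta_b\le e(T_b(u))$. By (3), (9), and (10), the scores at that selection satisfy

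$$\begin{aligned}
\text{score}(a)&\le V^*-\Delta_a+e(T_a(u))+B(u,T_a(u))\le V^*-\Delta_a+\tfrac43B(u,T_a(u)),\\
\text{score}(b)&\ge V^*-2e(T_b(u))+B(u,T_b(u))\ge V^*+\tfrac13B(u,T_b(u)).
\end{aligned}$$

Since $a$ was selected,

$$3\Delta_a+B(u,T_b(u))\le4B(u,T_a(u)).\tag{13}$$

Each of the next two steps keeps one term on the left of (13).

*Step 2: Bound underestimation.* If $\Delta_a>0$ and $T_a(t)>\sigma$, apply (13) with $b$ optimal. It gives $3\Delta_a\le4C_1t^{1/4}/\sqrt{T_a(t)-1}$, which implies (11). If $T_a(t)\le\sigma$, then (11) is immediate. By (8), (9), and (11),

$$V^*-\widehat V_t\le\sum_{a:T_a(t)>0}\frac{T_a(t)}t\big(e(T_a(t))+\Delta_a\big)\le K\bar e(t)+\frac{KL\sigma}t+\frac{2C_1^2}{\sqrt t}\sum_{a:\Delta_a>0}\frac1{\Delta_a}.$$

*Step 3: Bound overestimation.* If $t\le K\sigma$, then $\widehat V_t-V^*\le L\le KL\sigma/t$. Suppose instead that $t>K\sigma$ and $\widehat V_t>V^*$. Let $a$ be a most-selected action, so $T_a(t)\ge t/K>\sigma$. Let $b$ have the largest current estimate. By (8) and (9),

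$$0<\widehat V_t-V^*\le e(T_b(t))-\Delta_b,$$

so Step 1 applies to $a$ and $b$. Now (13) gives $B(u,T_b(u))\le4B(u,T_a(u))$, that is, $T_a(u)\le16T_b(u)$. Hence $t/K\le T_a(u)+1\le17T_b(t)$, and

$$\widehat V_t-V^*\le e(T_b(t))\le\frac{t\,\bar e(t)}{T_b(t)}\le17K\bar e(t).$$

Steps 2 and 3 together prove (12). □

### A.4 INDUCTION OVER DEPTH AND THE ROOT BOUND

*Proof of Theorem 1.* We show by backward induction on depth that all value and action estimates have envelopes. Lemma 1 covers the terminal nodes.

Fix an internal node whose children have envelopes. By Lemma 2, each of its actions has one. Let $e(m)$ be the sum of these action envelopes and $C_+/\sqrt m$. Then $e$ is an envelope satisfying (9). Define

$$W=\sup_{m\ge1}m^{3/8}e(m),\qquad\sigma=1+\big\lfloor(3W/C_1)^8\big\rfloor.$$

For every $q>8$,

$$\mathbb EW^q\le\sum_{m\ge1}m^{3q/8}\,\mathbb E[e(m)^q]\le\Big(\sup_m\sqrt m\,\|e(m)\|_q\Big)^q\sum_{m\ge1}m^{-q/8}<\infty.$$

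Thus $W$ and $\sigma$ have all moments finite. If $u\ge\sigma$, then $W\le C_1u^{1/8}/3$, so for $1\le m\le u$,

$$e(m)\le\frac{Wm^{1/8}}{\sqrt m}\le\frac{C_1u^{1/4}}{3\sqrt m}.$$

This is (10), so Lemma 3 applies on almost every path. Each term on the right of (12) is an envelope in $t$, which completes the induction.

If an estimate has envelope $e$, its errors at all counts from $r$ onward are at most $e(r)$. Since the graph is finite, (5) follows. Every moment bound above was obtained from earlier ones using only $K,M,L,C_1,C_+$, and the positive gaps. The constants therefore do not depend on $p$ or on the particular bonus rule. Taking $v=s_0$, $q=1$, and $r=n$ gives (6). □

*Proof of Corollary 1.* The tail bounds follow from (5) with $q=\beta$ by Markov's inequality. If a suboptimal root action $a$ is most visited, then (11) gives $n/K\le\sigma+2C_1^2\sqrt n/\Delta_a^2$, where $\sigma$ is the root's threshold. For all $n$ beyond a deterministic value, this forces $\sigma\ge n/(2K)$. That event has probability at most $(2K)^\beta\,\mathbb E[\sigma^\beta]\,n^{-\beta}$. □

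## B LIMITATIONS

**Size of the constants.** As in the ER paper, the constants depend on the horizon and on the positive action gaps. Each level of our induction uses higher moments from the level below, so they grow very quickly with $H$, and we have not optimized them. Rapid growth is known to occur for a closely related algorithm: polynomial UCT can need a number of simulations doubly exponential in the depth to find the optimal path (Orseau & Munos, 2024).

**Effect of the bonus.** The proof uses only the size of the additional bonus. It shows that ER exploration preserves the convergence rate, and does not decide whether it improves planning at a finite budget.
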